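\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\pattern}{\{0,*,{?}\}}
\newcommand{\dps}{(\calE,\calA,\calB)}
\renewcommand{\t}{^\top}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
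\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\title{\LARGE Strong structural controllability of regular descriptor systems:\\ an exact characterization and its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Often, all that is known about a coefficient of a linear descriptor system is whether it is zero, nonzero or arbitrary. One then asks whether every regular system consistent with this information is controllable. The known rank test on pattern matrices is sufficient for this property, but not necessary. In this paper, we give a necessary and sufficient combinatorial condition, and show that it can be verified in polynomial time for every fixed number of inputs. When the number of inputs is unrestricted, we prove that the property is coNP-complete, even for zero/nonzero patterns with a single algebraic equation. We also show that strong structural output controllability behaves differently: it is complete for the universal theory of the reals already with one input and one output.
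\end{abstract}

\section{Introduction}\label{sec:introduction}
Structural control theory asks what can be said about a system when the positions of its nonzero coefficients are known and their values are not. Lin \cite{lin1974} determined when some choice of values yields a controllable system, and Mayeda and Yamada \cite{mayeda1979} determined when every choice does. The second property is called \emph{strong structural controllability}. For state-space systems it is well understood. It can be verified in linear time for zero/nonzero patterns \cite{weber2014}, and it is equivalent to two rank tests for \emph{pattern matrices}, whose entries are marked as zero, nonzero or arbitrary \cite{jia2021}.

Models that contain algebraic equations lead to \emph{descriptor systems} $E\dot x=Ax+Bu$. Here a new difficulty appears. Some choices of values may make the pencil $A-sE$ singular, and such choices do not define a well-posed system. A triple of pattern matrices $\dps$ is therefore called \emph{regularly strongly structurally controllable} if all of its \emph{regular} members are controllable. Shali, van Waarde, Camlibel and Trentelman \cite[Theorem~2]{shali2020} proved that this property holds if
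\begin{equation}\label{eq:three}
\bbm\calE&\calB\ebm,\quad \bbm\calA&\calB\ebm,\quad \bbm\calA+\calE&\calB\ebm
\end{equation}
have full row rank. As they note, this does not give a necessary condition, because the test also takes nonregular members into account.

In this paper, we will close this gap. The contributions are the following. First, we characterize regular strong structural controllability for arbitrary patterns (Theorem~\ref{thm:main}). The obstructions are sets of rows, which we call critical. For $n$ states and $m$ inputs, we show that at most $3n^{m+1}$ explicit candidates have to be inspected, which yields a polynomial-time test for every fixed $m$ (Theorem~\ref{thm:algorithm}). Second, we show that the property is coNP-complete for unrestricted $m$, even if there is only one algebraic equation (Theorem~\ref{thm:hard}). Thus, unless $\mathrm{P}=\mathrm{NP}$, no exact test runs in time polynomial in both $n$ and $m$. Third, we consider strong structural output controllability, the other property for which \cite{shali2020} gives only a sufficient condition. There, bounding the number of inputs does not help: the property is complete for the universal theory of the reals with one input and one output (Theorem~\ref{thm:output}).

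The closest earlier work is \cite{shali2020}, together with that of Popli et al.\ \cite{popli2019}, who guarantee controllability of regular descriptor systems by permuting a pattern into a triangular ``ramp'' form. Both tests certify a rank for all members of a pattern class. Our condition also covers patterns for which the rank drops, but only at nonregular members (see Example~\ref{ex:gap}). Weak structural controllability of descriptor systems is a different, generic property, for which we refer to \cite{murota2000,terasaki2020}. Sufficient conditions for strong structural output controllability of networks, known as target controllability, are given in \cite{monshizadeh2015,vanwaarde2017}. The NP-hardness result of \cite{vanwaarde2017} concerns the selection of a smallest leader set, whereas ours concern the verification of a given system. Several of our tools are borrowed. Forts come from the theory of zero forcing \cite{brimkov2019}, the surplus function from the Dulmage--Mendelsohn decomposition \cite{murota2000}, and our cycle condition is the usual independence criterion for gain graphs \cite{zaslavsky1991}. Matroid intersection \cite{edmonds1970} is a standard means of computing generic ranks \cite{murota2000}.

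The paper is organized as follows. Section~\ref{sec:pattern} studies how the members of a pattern class can lose rank. Section~\ref{sec:applications} uses this to characterize controllability of descriptor systems, and then treats the complexity of this property and of output controllability. Section~\ref{sec:conclusion} concludes.

\section{Pattern matrices}\label{sec:pattern}
In this section, we will describe the supports of left null vectors of matrices with a given pattern, and then single out a small family of such supports. We write $[n]=\{1,\dots,n\}$. The $i$th unit vector is $e_i$, the indicator vector of $S\subseteq[n]$ is $\one_S$, and $\supp z=\{i\mid z_i\neq0\}$.

We use the framework of \cite{jia2021,shali2020}. For a pattern matrix $\calM\in\pattern^{n\times q}$, let $\calV(\calM)$ be the vector space of real matrices that vanish wherever $\calM$ has the symbol $0$. The \emph{pattern class} $\calP(\calM)$ consists of those matrices in $\calV(\calM)$ that are nonzero wherever $\calM$ has the symbol $*$. It is open and dense in $\calV(\calM)$. We say that $\calM$ has \emph{full row rank} if every matrix in $\calP(\calM)$ has rank $n$. Some matrix in $\calP(\calM)$ has rank $n$ if and only if $\calM$ has \emph{term rank} $n$, that is, it has $n$ nonzero symbols in distinct rows and columns. The latter is a bipartite matching problem.

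Symbols are added as in \cite{shali2020}: $0$ is neutral, and the sum of two nonzero symbols is ${?}$. Hence a sum equals $*$ exactly when one summand is $*$ and all others are $0$. Pattern matrices are added entrywise.

\begin{definition}
A nonempty set $S\subseteq[n]$ is a \emph{fort} of $\calM$ if $\sum_{i\in S}\calM_{ij}\neq *$ for all $j\in[q]$. We denote the union of all forts by $W$.
\end{definition}

For $U\subseteq[n]$, let $N(U)$ be the set of columns that have a nonzero symbol in some row of $U$. The \emph{surplus} of $U$ is
\begin{equation*}
f(U)=|N(U)|-|U|.
\end{equation*}
The next lemma is essentially the color change test of \cite{jia2021}. We include the short proof.

\begin{lemma}\label{lem:fort}
The forts of $\calM$ are exactly the supports of the nonzero $z\in\bbR^n$ such that $z\t M=0$ for some $M\in\calP(\calM)$. In particular, $\calM$ has full row rank if and only if $W=\emptyset$. Moreover, $W$ can be computed in polynomial time, and $f(W)\leq q-n$.
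\end{lemma}
\begin{proof}
If column $j$ sums to $*$ over $\supp z$, then $(z\t M)_j$ has exactly one nonzero summand, so $z\t M\neq0$. Conversely, within the rows of a fort $S$, each column has no nonzero symbol, a single ${?}$, or at least two nonzero symbols. In each case there are admissible values with sum zero, so $\one_S\t M=0$ for some $M\in\calP(\calM)$.

To compute $W$, start with $U=[n]$. As long as some column $j$ sums to $*$ over $U$, delete from $U$ the row $i$ that contains this $*$. A fort contained in $U$ cannot contain $i$, so all forts remain in $U$. The final $U$ is empty or a fort, and thus equals $W$. Each deletion removes $j$ from $N(U)$ and therefore does not increase $f$. Hence $f(W)\leq f([n])\leq q-n$.
\end{proof}

In the applications, we need to know whether the rank drops somewhere in a given open \emph{subset} of $\calP(\calM)$. For this, it matters which fort supports the null vector, and there may be exponentially many forts. We will use the surplus to reduce their number. Since $N(U\cup U')=N(U)\cup N(U')$ and $N(U\cap U')\subseteq N(U)\cap N(U')$, we have
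\begin{equation}\label{eq:submodular}
f(U)+f(U')\geq f(U\cap U')+f(U\cup U').
\end{equation}
Consequently, the minimizers of $f$ among the supersets of a given set are closed under intersection. This justifies the following definition.

\begin{definition}
The \emph{closure} $\cl(T)$ of $T\subseteq[n]$ is the smallest minimizer of $f(U)$ subject to $T\subseteq U\subseteq[n]$.
\end{definition}

A closure is found by one maximum flow computation. Join a source to each row $i$ with capacity $\infty$ if $i\in T$ and $1$ otherwise, join row $i$ to column $j$ with capacity $\infty$ if $\calM_{ij}\neq0$, and join each column to a sink with capacity $1$. The cheapest cut with exactly the rows $U\supseteq T$ on its source side has capacity $n+f(U)$. Thus $\cl(T)$ consists of the rows reachable from the source in the residual network of a maximum flow.

The following proposition is the key to an efficient test. Note that the family of sets appearing in it does not depend on $\Omega$.

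\begin{proposition}\label{prop:closure}
Let $\calM\in\pattern^{n\times q}$ have term rank $n$. Let $\Omega\subseteq\calP(\calM)$ be open in $\calV(\calM)$ and contain a matrix of rank less than $n$. Then there exist $M\in\Omega$, $z\in\bbR^n$ and $T\subseteq W$ such that
\begin{equation*}
z\t M=0,\quad \supp z=\cl(T),\quad 1\leq|T|\leq f(W)+1.
\end{equation*}
\end{proposition}
\begin{proof}
Take an open box in $\Omega$ around a matrix of rank less than $n$. Some $n\times n$ minor is a nonzero polynomial on $\calV(\calM)$, so the box also contains a matrix of rank $n$. Pass from the first matrix to the second by changing one entry at a time. We stay in the box, and each step changes the rank by at most one. Hence $\Omega$ contains a matrix of rank $n-1$. Among all such matrices, choose $M$ so that the vector $z$ spanning its left kernel has as many nonzero entries as possible. Let $S=\supp z$.

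We first show that
\begin{equation}\label{eq:above}
f(U)\geq f(S)\quad\text{whenever } S\subseteq U\subseteq[n].
\end{equation}
Suppose that $f(U)<f(S)$, that is, $|N(U)\setminus N(S)|<|U\setminus S|$. Then there is a nonzero $w\in\bbR^n$, supported in $U\setminus S$, such that $(w\t M)_j=0$ for all $j\in N(U)\setminus N(S)$. It follows that $(w\t M)_j=0$ for all $j\notin N(S)$. For each $j\in N(S)$, pick $i(j)\in S$ with $\calM_{i(j)j}\neq0$, and define
\begin{equation*}
M'=M-\varepsilon\sum_{j\in N(S)}\frac{(w\t M)_j}{z_{i(j)}}\,e_{i(j)}e_j\t\in\calV(\calM).
\end{equation*}
Since $w_{i(j)}=0$, we obtain $(z+\varepsilon w)\t M'=0$. For small $\varepsilon\neq0$, the matrix $M'$ lies in $\Omega$ and has rank at least $n-1$, hence exactly $n-1$. The support of $z+\varepsilon w$ strictly contains $S$, which contradicts the choice of $M$. This proves \eqref{eq:above}.

Next, we construct $T$. The submatrix $\hat M$ of $M$ with rows $S$ and columns $N(S)$ has a one-dimensional left kernel, so its rank is $|S|-1$. Fix $|S|-1$ linearly independent columns of $\hat M$ and call them basic. There remain $f(S)+1$ nonbasic columns, and $f(S)\geq0$ because $\calM$ has term rank $n$. For each nonbasic column, pick a row of $S$ in which it has a nonzero symbol, and let $T$ be the set of these rows. Lemma~\ref{lem:fort} gives $S\subseteq W$, so \eqref{eq:above} gives $f(S)\leq f(W)$. Thus $T\subseteq W$ and $1\leq|T|\leq f(W)+1$.

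We claim that
\begin{equation}\label{eq:below}
f(U)>f(S)\quad\text{whenever } T\subseteq U\subsetneq S.
\end{equation}
Let $R=S\setminus U$ and $K=N(S)\setminus N(U)$. All nonbasic columns belong to $N(T)\subseteq N(U)$, so the columns of $\hat M$ indexed by $K$ are linearly independent. They vanish outside $R$ and are therefore orthogonal to the restriction of $z$ to $R$, which is nonzero. Hence $|K|\leq|R|-1$, and $f(U)=f(S)-|K|+|R|>f(S)$.

Finally, let $U\supseteq T$ be arbitrary. By \eqref{eq:submodular}, \eqref{eq:above} and \eqref{eq:below},
\begin{align*}
f(U)&\geq f(U\cap S)+f(U\cup S)-f(S)\\
&\geq f(U\cap S)\geq f(S),
\end{align*}
and the last inequality is strict unless $S\subseteq U$. Thus $S$ is a minimizer that is contained in every minimizer, i.e., $S=\cl(T)$.
\end{proof}

\section{Applications}\label{sec:applications}
We now turn to structured systems. We will first characterize regular strong structural controllability, then determine the cost of verifying it, and finally compare it with output controllability.

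\subsection{Controllability of linear descriptor systems}\label{subsec:dae}
Consider the system $(E,A,B)$ given by
\begin{equation*}
E\dot x(t)=Ax(t)+Bu(t),
\end{equation*}
with $E,A\in\bbR^{n\times n}$ and $B\in\bbR^{n\times m}$. It is \emph{regular} if $\det(A-sE)$ is not the zero polynomial. A regular system is \emph{controllable} if any state can be steered to any other state in any positive time. Define
\begin{equation*}
M_\lambda=\bbm A-\lambda E&B\ebm\ \text{ for }\lambda\in\bbC,\qquad M_\infty=\bbm E&B\ebm.
\end{equation*}
We call $\lambda\in\bbC\cup\{\infty\}$ an \emph{uncontrollable mode} if $\rank M_\lambda<n$. By \cite[Theorem~2-2.1]{dai1989}, a regular system is controllable if and only if it has no uncontrollable mode. We say that $\lambda$ has \emph{type} $0$ if $\lambda=0$, type $\infty$ if $\lambda=\infty$, and type $1$ otherwise.

Now let $\calE,\calA\in\pattern^{n\times n}$ and $\calB\in\pattern^{n\times m}$. The \emph{members} of the structured system $\dps$ are the triples in $\calP(\calE)\times\calP(\calA)\times\calP(\calB)$.

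\begin{definition}
Following \cite{shali2020}, we call $\dps$ \emph{regularly strongly structurally controllable} if each of its regular members is controllable.
\end{definition}

A regular member exists if and only if $\calA+\calE$ has term rank $n$. Indeed, in that case $\det(A-E)$ is a nonzero polynomial in the free entries, and otherwise every term of $\det(A-sE)$ vanishes. If there is no regular member, then the property holds vacuously.

To the three types we associate the pattern matrices in \eqref{eq:three}:
\begin{gather*}
\calM_0=\bbm\calA&\calB\ebm,\qquad \calM_\infty=\bbm\calE&\calB\ebm,\\
\calM_1=\bbm\calA+\calE&\calB\ebm.
\end{gather*}
Every member satisfies $M_\tau\in\calP(\calM_\tau)$ for $\tau\in\{0,1,\infty\}$. We write $W_\tau$, $f_\tau$ and $\cl_\tau$ for the objects of Section~\ref{sec:pattern} that belong to $\calM_\tau$, and put $\delta_\tau=f_\tau(W_\tau)$. Lemma~\ref{lem:fort} shows that $\delta_\tau\leq m$.

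Our first task is to recognize the forts that are compatible with regularity. Fix a type $\tau$ and a nonempty set $S\subseteq[n]$. The \emph{terms} of column $j\in[n]$ are the pairs $(i,0)$ with $\calA_{ij}\neq0$ and the pairs $(i,1)$ with $\calE_{ij}\neq0$. Their \emph{coefficients} are $A_{ij}$ and $-E_{ij}$, respectively. Thus the coefficient of $(i,d)$ multiplies $s^de_i$ in column $j$ of $A-sE$. A term $(i,d)$ is \emph{tied} if $i\in S$ and
\begin{equation*}
\tau=1,\quad\text{or}\quad(\tau,d)=(0,0),\quad\text{or}\quad(\tau,d)=(\infty,1).
\end{equation*}
With this terminology, $(\one_S\t M_\tau)_j=0$ says that the coefficients of the tied terms of column $j$ sum to zero.

A \emph{selection} is a multigraph on the node set $[n]$, obtained by making exactly one of the following choices for each column $j\in[n]$:
\begin{enumerate}
\item Choose a term $(i,d)$ of column $j$ that is not tied, and mark node $i$ as a \emph{root}.
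\item Choose two distinct tied terms $(i,d)$ and $(k,d')$ of column $j$, and add an edge between $i$ and $k$. Its weight is $d-d'$ when traversed from $i$ to $k$, and $d'-d$ in the opposite direction.
\end{enumerate}
If some column offers no choice, then there is no selection. Loops and pairs of parallel edges count as cycles, and the weight of a cycle is the sum of the weights along it. In particular, a loop has weight $\pm1$.

\begin{definition}
A selection is \emph{anchored} if each of its connected components contains a root or a cycle of nonzero weight. The set $S$ is \emph{$\tau$-critical} if it is a fort of $\calM_\tau$ and admits an anchored selection.
\end{definition}

To interpret this algebraically, assign to the two kinds of choices the vectors
\begin{equation}\label{eq:generators}
s^de_i\quad\text{and}\quad s^de_i-s^{d'}e_k,
\end{equation}
which we call the \emph{generators} of column $j$. A selection determines an $n\times n$ matrix $G(s)$, whose $j$th column is the generator chosen for $j$. For every real $s>1$,
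\begin{equation}\label{eq:anchored}
\det G(s)\neq0\iff\text{the selection is anchored}.
\end{equation}
Indeed, $y\t G(s)=0$ means that $y_i=0$ at each root and $y_k=s^{d-d'}y_i$ along each edge. On a connected component, the value at one node determines all others. This value can be nonzero exactly when the component has no root and all its cycles have weight zero.

\begin{lemma}\label{lem:critical}
For a type $\tau$ and a nonempty set $S\subseteq[n]$, the following are equivalent:
\begin{enumerate}
\item $S$ is $\tau$-critical.
\item Some regular member satisfies $\one_S\t M_\tau=0$.
\item Some regular member satisfies $z\t M_\lambda=0$ for some $\lambda$ of type $\tau$ and some $z\in\bbC^n$ with $\supp z=S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that 1) holds. Let $L$ be the subspace of $\calV(\calE)\times\calV(\calA)\times\calV(\calB)$ defined by $\one_S\t M_\tau=0$. Each of these $n+m$ equations says that a group of entries, taken with fixed signs, sums to zero, and the groups are disjoint. Since $S$ is a fort, no entry with symbol $*$ is alone in its group. Hence no such entry vanishes identically on $L$. Furthermore, the matrix $G(s)$ of an anchored selection equals $A-sE$ for some $(E,A,0)\in L$. By \eqref{eq:anchored}, the polynomial $\det(A-2E)$ does not vanish identically on $L$ either. The product of $\det(A-2E)$ and all entries with symbol $*$ is therefore a nonzero polynomial on $L$. Any point at which it is nonzero is a member as in 2).

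Clearly, 2) implies 3). Suppose that 3) holds. Let $\Delta$ be diagonal, with $\Delta_{ii}=z_i$ for $i\in S$ and $\Delta_{ii}=1$ otherwise. Let $c=\lambda$ if $\tau=1$, and $c=1$ otherwise. Replace $(E,A,B)$ by the complex triple $(c\Delta E,\Delta A,\Delta B)$. This does not change which entries are zero, and $\det(A-sE)$ remains a nonzero polynomial. The new triple satisfies $\one_S\t M_\tau=0$. If a column of $\calM_\tau$ summed to $*$ over $S$, then the corresponding equation would have exactly one nonzero summand. Thus $S$ is a fort.

In each column, the tied coefficients sum to zero. Hence column $j$ of $A-sE$ is a linear combination, with constant complex coefficients, of the generators of column $j$. By multilinearity, $\det(A-sE)$ is a linear combination of the polynomials $\det G(s)$ of all selections. So there is a selection for which this polynomial is nonzero, and it is anchored by \eqref{eq:anchored}. This proves 1).
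\end{proof}

Combining this lemma with Proposition~\ref{prop:closure}, we obtain the main result.

\begin{theorem}\label{thm:main}
Suppose that $\dps$ has a regular member. Then the following are equivalent:
\begin{enumerate}
\item $\dps$ is regularly strongly structurally controllable.
\item For each $\tau\in\{0,1,\infty\}$, there is no $\tau$-critical set.
\item For each $\tau\in\{0,1,\infty\}$, the matrix $\calM_\tau$ has term rank $n$, and none of the sets
\begin{equation*}
\cl_\tau(T),\qquad T\subseteq W_\tau,\quad 1\leq|T|\leq\delta_\tau+1,
\end{equation*}
is $\tau$-critical.
\end{enumerate}
More precisely, for each single $\tau$, the conditions in 2) and 3) are both equivalent to the statement that no regular member has an uncontrollable mode of type $\tau$.
\end{theorem}
\begin{proof}
It suffices to prove the last assertion, so fix $\tau$. By Lemma~\ref{lem:critical}, no regular member has an uncontrollable mode of type $\tau$ if and only if there is no $\tau$-critical set. If this is the case, then any regular member has $\rank M_\tau=n$. Hence $\calM_\tau$ has term rank $n$, and the condition in 3) holds.

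Conversely, suppose that $\calM_\tau$ has term rank $n$ and that a $\tau$-critical set exists. We must show that one of the sets listed in 3) is $\tau$-critical. The regular members form an open subset of $\calV(\calE)\times\calV(\calA)\times\calV(\calB)$. The map $(E,A,B)\mapsto M_\tau$ from this space to $\calV(\calM_\tau)$ is linear and surjective, hence open. Therefore
\begin{equation*}
\Omega=\{M_\tau\mid (E,A,B)\text{ is a regular member}\}
\end{equation*}
is an open subset of $\calP(\calM_\tau)$. By Lemma~\ref{lem:critical}, it contains a matrix of rank less than $n$. Proposition~\ref{prop:closure} now provides a set $T$ as in 3) and a regular member whose matrix $M_\tau$ has a left null vector with support $\cl_\tau(T)$. By Lemma~\ref{lem:critical} again, $\cl_\tau(T)$ is $\tau$-critical.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:fort}, the matrices in \eqref{eq:three} have full row rank exactly when $W_0=W_1=W_\infty=\emptyset$. The sufficient condition of \cite[Theorem~2]{shali2020} is thus the case in which there are no forts to inspect. Using only the types $0$ and $1$, Theorem~\ref{thm:main} also characterizes when all regular members are R-controllable, i.e., have no finite uncontrollable mode \cite{dai1989}.
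\end{remark}

The next example gives two structured systems that the three rank tests cannot tell apart.

\begin{example}\label{ex:gap}
Let $\calE=\diag(0,0,*,*)$ and
\begin{equation*}
\calA=\bbm *&*&0&0\\ {*}&*&0&0\\0&0&0&0\\0&0&0&0\ebm,\qquad
\calB=\bbm *&0\\0&*\\ {*}&0\\0&*\ebm.
\end{equation*}
Regular members exist, and $\calM_1$ and $\calM_\infty$ have no forts. The matrix $\calM_0$ has exactly one fort, $S=\{1,2,3,4\}$, so \cite[Theorem~2]{shali2020} is inconclusive. The only selection for $S$ has the roots $3$ and $4$, and two edges of weight zero between $1$ and $2$. It is not anchored, so the system is regularly strongly structurally controllable.

Now change $\calE_{11}$ to $*$. The forts of all three matrices stay the same, but column $1$ can now mark node $1$ as a root. Hence $S$ is $0$-critical and the property is lost. Indeed, take $E=\diag(1,0,1,1)$, let the nonzero rows of $A$ be $\pm(1,1,0,0)$ with opposite signs, and let $B=\bbm I&-I\ebm\t$. Then $\det(A-sE)=s^3$ and $\one_S\t M_0=0$.
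\end{example}

\subsection{Complexity of verifying controllability}\label{subsec:complexity}
In this subsection, we will turn Theorem~\ref{thm:main} into an algorithm, and then show that the problem becomes hard when the number of inputs grows.

\begin{theorem}\label{thm:algorithm}
Let $\delta=\max\{0,\delta_0,\delta_1,\delta_\infty\}$, so that $\delta\leq m$. Regular strong structural controllability can be decided deterministically in time $n^{\delta+1}(n+m)^{O(1)}$. In particular, it can be decided in polynomial time for every fixed number of inputs.
\end{theorem}
\begin{proof}
If $\calA+\calE$ has term rank less than $n$, then the property holds vacuously. Otherwise, we check condition 3) of Theorem~\ref{thm:main}. For each $\tau$, there are at most $n^{\delta+1}$ sets $T$. Term ranks, the sets $W_\tau$ and closures are computable in polynomial time, and the fort condition is checked directly.

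It remains to decide whether a given set admits an anchored selection. By \eqref{eq:anchored}, this asks for one generator from each column such that the chosen generators are linearly independent at $s=2$. Label each generator with its column. At $s=2$, we obtain $O(n^3)$ labeled vectors with entries in $\{0,\pm1,\pm2\}$. We seek $n$ of them that are independent both in their linear matroid over $\mathbb{Q}$ and in the partition matroid given by the labels. A largest common independent set of two matroids can be found in polynomial time, given polynomial-time independence tests \cite{edmonds1970}, \cite[Chapter~41]{schrijver2003}.
\end{proof}

If $\calE=\diag(*,\dots,*)$, then the test \eqref{eq:three} is exact for any number of inputs \cite[Remark~1]{shali2020}. We will now see that a single zero on this diagonal changes the situation.

The \emph{graph} of $\calA$ has an edge $j\to i$ whenever $\calA_{ij}\neq0$, and a member gives this edge the weight $A_{ij}$. We will use the following standard path formula. Let $A'$ be the weight matrix of an acyclic graph, and let $\Theta$ be diagonal with nonzero polynomials $d_v$ on its diagonal. Expanding $(\Theta-A')^{-1}=\sum_k(\Theta^{-1}A')^k\Theta^{-1}$, which is a finite sum, gives
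\begin{equation}\label{eq:paths}
\big((\Theta-A')^{-1}\big)_{ij}=\sum_{\pi}\frac{\text{product of edge weights of }\pi}{\prod_{v\in\pi}d_v},
\end{equation}
where $\pi$ ranges over the paths from $j$ to $i$.

\begin{theorem}\label{thm:hard}
If the number of inputs is unrestricted, then deciding regular strong structural controllability is coNP-complete. This remains true if no symbol ${?}$ occurs, $\calE=\diag(0,*,\dots,*)$, each column of $\calB$ contains exactly one $*$, and a regular member exists.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:critical}, the property fails if and only if there are a type, a fort and an anchored selection for that fort. These can be checked in polynomial time, so the problem is in coNP.

For hardness, we reduce from 3-SAT. Take a formula, and add the clause $\xi\vee\bar\xi$ for every variable $\xi$. This does not affect satisfiability. Let $\Gamma_1,\dots,\Gamma_\kappa$ be the resulting clauses. We regard each clause as a set of occurrences $o$ of literals $\ell(o)$. The graph of the zero/nonzero pattern $\calA$ consists of:
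\begin{enumerate}
\item nodes $c_0,\dots,c_\kappa$ and the edge $c_\kappa\to c_0$;
\item a node $r$ and a node for each literal, each with a loop;
\item for each $k$ and $o\in\Gamma_k$, nodes $p_o,a_o,b_o,q_o$, a loop at $q_o$, and the edges
\begin{equation*}
c_{k-1}\to p_o\to a_o\to q_o\to c_k,\qquad p_o\to b_o\to q_o;
\end{equation*}
\item for each of the \emph{check sets}
\begin{equation*}
\{r,\xi,\bar\xi\},\quad\{\ell(o),a_o\},\quad\{\ell(o),b_o\},\quad\{\ell(o),q_o\},
\end{equation*}
a new \emph{check node} with an edge to each node of the set.
\end{enumerate}
Call the nodes $c_k$, the nodes $p_o$ and the check nodes \emph{leaders}. The pattern $\calB$ has one column per leader, with a single $*$ in the row of that leader. The pattern $\calE$ is diagonal, with $0$ at $c_0$ and $*$ elsewhere. The construction takes polynomial time. We will show that a regular uncontrollable member exists if and only if the formula is satisfiable.

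For a member, put $d_v=sE_{vv}-A_{vv}$, which is a nonzero polynomial for $v\neq c_0$. Also put
\begin{align*}
g_o&=\frac{A_{q_oa_o}A_{a_op_o}}{E_{a_oa_o}}+\frac{A_{q_ob_o}A_{b_op_o}}{E_{b_ob_o}},\\
h_k&=\sum_{o\in\Gamma_k}\frac{A_{c_kq_o}\,g_o\,A_{p_oc_{k-1}}}{s\,d_{p_o}d_{q_o}d_{c_k}}.
\end{align*}
After deleting $c_0$ and the loops, the graph is acyclic. Taking the Schur complement onto $c_0$ and using \eqref{eq:paths}, we find
\begin{equation}\label{eq:det}
\det(sE-A)=-A_{c_0c_\kappa}\prod_{v\neq c_0}d_v\prod_{k=1}^{\kappa}h_k.
\end{equation}
In particular, the member with all nonzero entries equal to $1$ is regular.

Suppose that a regular member satisfies $z\t M_\lambda=0$ with $z\neq0$. Since $z\t B=0$, the vector $z$ vanishes on the leaders. These include $c_0$, so $z\t E\neq0$ and $\lambda$ is finite. The column of a check node shows that $z$ cannot have exactly one nonzero entry on the corresponding check set. The columns $p_o$, $a_o$ and $b_o$ of $z\t(A-\lambda E)=0$ read
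\begin{gather*}
z_{a_o}A_{a_op_o}+z_{b_o}A_{b_op_o}=0,\\
z_{q_o}A_{q_oa_o}=\lambda z_{a_o}E_{a_oa_o},\qquad z_{q_o}A_{q_ob_o}=\lambda z_{b_o}E_{b_ob_o}.
\end{gather*}
Together, they give $z_{q_o}g_o=0$. If $z_{\ell(o)}\neq0$, then $z_{q_o}\neq0$ and thus $g_o=0$. Since no $h_k$ vanishes identically, every clause contains a literal $\ell$ with $z_\ell=0$. In particular, at most one of $z_\xi$ and $z_{\bar\xi}$ is nonzero for each variable $\xi$. If $z_r=0$, then the check sets force $z$ to vanish on all literals, and then on all $a_o,b_o,q_o$, so that $z=0$. Hence $z_r\neq0$, and exactly one of $z_\xi$ and $z_{\bar\xi}$ is nonzero. Declaring $\ell$ to be true when $z_\ell=0$ gives a satisfying assignment.

Conversely, take a satisfying assignment. Let $S$ consist of $r$, the false literals, and the nodes $a_o,b_o,q_o$ for which $\ell(o)$ is false. Then $S$ contains no leader and meets each check set in zero or two nodes. Set all nonzero entries of $E$, $A$ and $B$ equal to $1$, with two exceptions. If a check set meets $S$ in two nodes, give the edge from its check node to one of them the weight $-1$. If $\ell(o)$ is false, put $A_{b_op_o}=-1$. Inspection of each column shows that $\one_S\t(A-E)=0$ and $\one_S\t B=0$. Moreover, $g_o=2$ if $\ell(o)$ is true, and $g_o=0$ otherwise. Hence $h_k=2t_k/(s^3(s-1))$, where $t_k\geq1$ is the number of true occurrences in $\Gamma_k$. By \eqref{eq:det}, this member is regular, and it has the uncontrollable mode $1$.
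\end{proof}

\subsection{Output controllability}\label{subsec:oc}
In this subsection, we will show that output controllability is hard even with a single input. The system
\begin{equation*}
\dot x=Ax+Bu,\qquad y=Cx+Du
\end{equation*}
is output controllable if and only if
\begin{equation*}
\bbm D&CB&CAB&\cdots&CA^{n-1}B\ebm
\end{equation*}
has full row rank; see \cite[Theorem~5]{shali2020}. The structured system $(\calA,\calB,\calC,\calD)$ is \emph{strongly structurally output controllable} if all of its members are output controllable. A sufficient condition is given in \cite[Theorem~6]{shali2020}.

Recall that $\exists\bbR$ is the class of problems that reduce in polynomial time to the solvability over $\bbR$ of polynomial equations and inequalities with integer coefficients. Their complements form the class $\forall\bbR$ of the universal theory of the reals, which contains coNP. We will use the following result of Kim, de Mesmay and Miltzow \cite{kim2024}: it is $\exists\bbR$-complete to decide whether a matroid of rank three, given by its independent sets, is representable over $\bbR$.

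\begin{theorem}\label{thm:output}
Deciding strong structural output controllability is $\forall\bbR$-complete. This remains true if $\calB$ is one column with a single $*$, $\calC$ is one row with a single $*$, $\calD=0$, and the off-diagonal part of $\calA$ is a zero/nonzero pattern with an acyclic graph. The diagonal of $\calA$ may be prescribed to be all $0$ or all ${?}$.
\end{theorem}
\begin{proof}
The property fails if and only if there are a member, a vector $z\neq0$ and vectors $w_0,\dots,w_{n-1}$ such that $D\t z=0$, $w_0=C\t z$, $w_k=A\t w_{k-1}$ for $k\geq1$, and $B\t w_k=0$ for all $k$. Hence the problem is in $\forall\bbR$.

For hardness, take a matroid of rank three on $[a]$. We may delete its loops. Let $L_1,\dots,L_b$ be its flats of rank two, so that $b\leq a^2$. Define $\calH_{ij}=0$ if $i\in L_j$, and $\calH_{ij}=*$ otherwise. It is a standard observation that the matroid is representable if and only if
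\begin{equation}\label{eq:factor}
XY\in\calP(\calH)\ \text{ for some }X\in\bbR^{a\times3},\ Y\in\bbR^{3\times b}.
\end{equation}
Indeed, given a representation by the rows of $X$, let column $j$ of $Y$ be a normal vector of the plane spanned by $L_j$. Conversely, assume \eqref{eq:factor}. A basis and the three flats spanned by its pairs index a submatrix of $XY$ that is, after reordering, diagonal and nonsingular. So the corresponding rows of $X$ are independent. Any other triple lies in some $L_j$. Its rows are orthogonal to column $j$ of $Y$, which is nonzero because $L_j\neq[a]$, and they are thus dependent. Hence the rows of $X$ represent the matroid.

In \eqref{eq:factor}, no row of $X$ and no column of $Y$ is zero. Replacing $(X,Y)$ by $(XR,R^{-1}Y)$ for a generic $R$, we may therefore require all entries of $X$ and $Y$ to be nonzero.

We now construct the graph of $\calA$. Take nodes $\alpha_j$, $\mu_k$ and $\beta_i$ for $j\in[b]$, $k\in[3]$ and $i\in[a]$, with all edges $\alpha_j\to\mu_k$ and $\mu_k\to\beta_i$. Whenever $\calH_{ij}=*$, add a node $\nu_{ij}$ and the edges $\alpha_j\to\nu_{ij}\to\beta_i$. Finally, add an input node and an output node, which carry the $*$ of $\calB$ and of $\calC$. Join the input node to $\alpha_j$ by a path with $4j$ edges, and $\beta_i$ to the output node by a path with $4bi$ edges, using new interior nodes for each path. This graph is acyclic and has polynomial size.

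For a member, put $X_{ik}=A_{\beta_i\mu_k}$ and $Y_{kj}=A_{\mu_k\alpha_j}$. Put $H_{ij}=-A_{\beta_i\nu_{ij}}A_{\nu_{ij}\alpha_j}$ if $\calH_{ij}=*$, and $H_{ij}=0$ otherwise, so that $H\in\calP(\calH)$. By \eqref{eq:paths},
\begin{equation}\label{eq:transfer}
C(sI-A)^{-1}B=\sum_{i,j}\gamma_{ij}(s)\rho_{ij}(s),
\end{equation}
where $\gamma_{ij}$ collects the nonzero entries of $B$ and $C$ and the contributions of the two joining paths, and
\begin{equation*}
\rho_{ij}(s)=\sum_{k=1}^3\frac{X_{ik}Y_{kj}}{s-A_{\mu_k\mu_k}}-\frac{H_{ij}}{s-A_{\nu_{ij}\nu_{ij}}}.
\end{equation*}
The last term is omitted if $\calH_{ij}=0$. Each $\gamma_{ij}$ is nonzero and has relative degree $4(bi+j)+2$. Each $\rho_{ij}$ is zero or has relative degree between $1$ and $4$. Since the integers $bi+j$ are distinct, the nonzero summands in \eqref{eq:transfer} have distinct relative degrees. Thus \eqref{eq:transfer} vanishes if and only if all $\rho_{ij}$ vanish.

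A member fails to be output controllable exactly when \eqref{eq:transfer} vanishes. In that case, $(XY-H)_{ij}=\lim_{s\to\infty}s\rho_{ij}(s)=0$, so \eqref{eq:factor} holds. Conversely, let $X$ and $Y$ satisfy \eqref{eq:factor} and have no zero entries. Choose a member with zero diagonal that realizes $X$, $Y$ and $H=XY$. Then all $\rho_{ij}$ vanish. For either prescribed diagonal, the property therefore fails if and only if the matroid is representable.
\end{proof}

\begin{remark}
If the diagonal of $\calA$ is all ${?}$, then $\calP(\calA)$ is the qualitative class used in \cite{monshizadeh2015}. Hence verifying strong structural target controllability with respect to this class is $\forall\bbR$-complete, even for acyclic networks with one leader and one target.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have replaced the sufficient condition of \cite{shali2020} for regular strong structural controllability by a necessary and sufficient one. A fort is an obstruction exactly when it admits an anchored selection, and, after a term rank test, only closures of at most $m+1$ rows need to be examined. The resulting algorithm is polynomial for every fixed number of inputs, while the unrestricted problem is coNP-complete even with one algebraic equation. Strong structural output controllability, in contrast, is $\forall\bbR$-complete already with one input and one output. The degree of the polynomial in Theorem~\ref{thm:algorithm} grows with $m$. We leave open whether a running time of the form $g(m)\,n^{O(1)}$ can be achieved.

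\end{document}
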